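# When Does Replication Make Adaptation Free? Sharp Bounds for the Mean of Functional Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far repeated measurements on random curves can replace knowledge of their regularity when the mean function is estimated at a point. The adaptive online procedure of Patilea and Racine assumes that the mean squared increments follow a power law. We only require that, on a window of length $\rho$, they are comparable to an unknown squared modulus of continuity. We observe $n$ independent curves, each at $m\ge\max(2,1/\rho)$ random points of known density, with unknown noise variance and under fourth moment conditions. The best worst-case ratio between the quadratic risk of an estimator and the minimax risk for known regularity is of order $\log^{2/3}\{2+n/(m\rho)\}$. Adaptation is therefore free exactly when $m\rho\gtrsim n$. We also find the optimal length of honest confidence intervals. Without a prior bound on the roughness, they cannot shrink. If instead the noise has a known constant positive variance, they adapt fully exactly when $m\rho\gtrsim n$. Finally, for a constant Hölder exponent and $m$ growing as a power of $n$, we determine the polynomial order of the range of lags on which a power law must hold to restore free adaptation. All upper bounds are attained in one pass.

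Key words: Adaptive estimation; Honest confidence interval; Local regularity; Minimax lower bound

MSC2020: 62R10; 62G05; 62G15; 62C20

## 1 Introduction

In nonparametric regression, unknown smoothness has a cost. An estimator of the regression function at a point must lose a logarithmic factor (Lepski, 1990; Brown and Low, 1996). A confidence interval that is honest, meaning that it has the stated coverage over a whole smoothness class, cannot become shorter in order at smoother functions (Low, 1997).

Functional data seem to escape both obstacles, because the regularity of the process $X$ generating the curves can be learned from its replications. Golovkine et al. (2022, 2023) developed this idea, and Patilea and Racine (2024), hereafter PR, brought it to streaming data. With $\theta(u,v)=\mathbb E(X_u-X_v)^2$, PR assume that

$$\left|\theta(u,v)-L_t^2|u-v|^{2H_t}\right|\le S|u-v|^{2H_t+2\beta},\qquad u\le t\le v,\quad |u-v|\le\Delta_0. \tag{1}$$

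They estimate $H_t$ and plug it into a recursive bandwidth. After $n$ curves with about $m\asymp n^c$ points each, their mean estimator has quadratic risk of order

$$(nm)^{-2H_t/(2H_t+1)}+n^{-1}, \tag{2}$$

the form found by Cai and Yuan (2011) for known smoothness. Estimating $H_t$ costs nothing, for any $c>0$. They also derive confidence intervals of nearly optimal length (see their Propositions 2 and 3 and Section 4.1).

These results use replication together with the power law, which carries information from the lags where $\theta$ is estimated down to the much smaller bandwidth. We ask how much is due to replication alone, and so how far (1) can be weakened.

The answer comes from comparing two errors. A local average with bandwidth $h\le 1/m$ has variance of order $(nmh)^{-1}$. If $\theta$ is homogeneous on a window of length $\rho$, its variation around lag $h$ can be learned with error $(nm^2\rho h)^{-1/2}$. The second error is the smaller one only when $h\le\rho/n$, and this covers all useful bandwidths only when $m\rho\gtrsim n$. We prove matching upper and lower bounds that make this comparison exact, for estimation and for inference. For instance, without the power law and with $\rho=1$, the rate (2) cannot be attained adaptively when $c/2\le H<1/(2c)$, and it can be attained outside this band. The lower edge is a transition distinct from the usual one between sparse and dense data. Our bounds do not contradict PR, who keep the constants in (1) fixed. They identify the point at which uniformity in $\Delta_0$ is lost.

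Condition (1) plays a role similar to self-similarity of the target function in Picard and Tribouley (2000) and Giné and Nickl (2010). Armstrong (2021) studied the cost of unknown self-similarity constants. For functional data, Kassi and Patilea (2025) estimate the Hölder exponent of the mean under an exact regularity condition on the mean itself. For a single signal in white noise, the cost of pointwise adaptation was described by Lepski and Spokoiny (1997); see also Shihab and Habib (2026). We know of no earlier lower bound on adaptation that accounts for the information carried by the increments of the curves.

Several of our tools are classical. Bandwidths are compared by Lepski's method, and the two-point arguments follow Brown and Low (1996) and Low (1997). Controlling a bias by estimating a quadratic functional comes from the theory of $L^2$ confidence balls (Robins and van der Vaart, 2006; Bull and Nickl, 2013), where the importance of a known variance was shown by Baraud (2004). Multiscale energies of a noisy process were used by Gloter and Hoffmann (2007). The usual lower bound construction does not apply here, since adding a bump to the mean destroys the homogeneity of $\theta$. We instead create the bump by fixing one Gaussian coordinate of a stationary process, which leaves all second moments unchanged.

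Section 2 sets out the framework. Sections 3 and 4 treat estimation and inference, and Section 5 returns to the power law. The proofs are in the Appendix.

## 2 The framework

Let $X$ be a process on $[0,1]$ with continuous paths and mean function $\mu$. Fix a point $t$ and a closed interval $J\subset[0,1]$ of length $\rho$ that contains $t$. The target is $\mu(t)$, and $\mathcal R(\widehat\mu,P)=\mathbb E_P\{\widehat\mu-\mu(t)\}^2$ is the risk under the law $P$.

### 2.1 Data

For independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, we observe the pairs $(Y_l^{(i)},T_l^{(i)})$, where

$$Y_l^{(i)}=X^{(i)}(T_l^{(i)})+\sigma(T_l^{(i)})\,e_l^{(i)},\qquad 1\le l\le m.$$

We take $m\ge2$ and $q:=m\rho\ge1$. Thus $q$ is the order of the number of measurements per curve in $J$. Fix constants $\kappa\ge12$ and $K\ge4$.

(D1) The design points are independent, with a known density $f_T$ that is bounded and bounded away from zero. Curves, design points and errors are mutually independent.

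(D2) The errors are independent copies of a centered variable $e$ with $\mathbb Ee^2=1$ and $\mathbb Ee^4\le\kappa$. The function $\sigma$ is continuous and $\sigma^2\le2$. It is unknown, except in Section 4.2.

### 2.2 Local regularity without a power law

A *profile* is a continuous nondecreasing function $\omega:[0,1]\to[0,1]$ such that $\omega(0)=0$ and $\omega(r)/r^2$ is nonincreasing. Examples are $\omega\equiv0$ and $\omega_H(r)=r^{2H}$ for $0<H<1$. A profile may also follow different powers on different ranges of lags.

(H1) For all $u,v$, we have $\mathbb EX_u^4\le\kappa$ and $\mathbb E(X_u-X_v)^4\le\kappa\,\theta(u,v)^2$.

(H2) There is a profile $\phi$ such that $K^{-1}\phi(|u-v|)\le\theta(u,v)\le\phi(|u-v|)$ for all $u,v\in J$.

Let $\mathcal P(\omega)$ be the set of laws satisfying these four assumptions with some $\phi\le\omega$, and let $\mathcal P$ be the union of these sets. If (1) holds with constant $H$, and $L$ is bounded above and away from zero, then (H2) holds on a short fixed window after rescaling $X$.

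A *reference law* is one under which the noise is $N(0,2)$ and $X$ is centered Gaussian, with $\mathbb EX_u^2\le1$ and $\theta(u,v)=\phi^\circ(|u-v|)$ for a profile $\phi^\circ$. The main examples are $X\equiv0$ and fractional Brownian motion with $\phi^\circ=\omega_H/2$. We denote the latter law by $B_H$.

Throughout, $n$ exceeds a constant. This constant, and those in $\lesssim$ and $\asymp$, depend only on $\kappa$, $K$, the bounds of $f_T$, and the numerical parameters fixed in the statement. They do not depend on $n$, $m$, $J$, $t$ or the profiles.

### 2.3 Two benchmarks

For a profile $\omega$ and $x\ge1$, define

$$\psi(\omega)=\min_{0<h\le1/m}\left\{\omega(h)+\frac1{nmh}\right\},$$

$$\chi(\omega,x)=\max_{0<h\le1/m}\ \min\left\{\omega(h),\ \frac{x}{nmh},\ \Big(\frac{x}{nm^2\rho h}\Big)^{1/2}\right\}.$$

The first quantity is the optimal risk for known regularity. It is at least $1/n$, and $\psi(\omega_H)$ has the order (2).

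**Proposition 1.** *For every profile $\omega$, $\ \inf_{\widehat\mu}\sup_{P\in\mathcal P(\omega)}\mathcal R(\widehat\mu,P)\asymp\psi(\omega)$.*

The second quantity is the squared height of a bump in the mean that can be hidden at a Kullback–Leibler cost of order $x$. Its three entries express the regularity constraint, the information in first moments, and the information in second moments.

## 3 Adaptive mean function estimation

For $j\ge0$, split $J$ into $\lceil q\rceil2^j$ cells of equal length $h_j$. Then $h_j=2^{-j}h_0$ and $1/(2m)\le h_0\le1/m$. Let $\Pi_j(u,v)$ equal $1/h_j$ if $u$ and $v$ lie in the same cell, and zero otherwise. This is the kernel of the orthogonal projection of $L^2(J)$ onto functions that are constant on cells. Put

$$z_j=2^j/n,\qquad w_j=(z_j/q)^{1/2},\qquad j_n=\lceil\log_2n\rceil.$$

From one curve, with $\xi_l=Y_l/f_T(T_l)$, compute

$$S_j=\frac1m\sum_l\xi_l\,\Pi_j(t,T_l),\qquad U[F]=\frac1{\rho\, m(m-1)}\sum_{l\ne l'}\xi_l\xi_{l'}F(T_l,T_{l'}),\qquad U_j=U[\Pi_j].$$

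The odd-numbered curves select the level $j$. For $0\le j<k\le j_n$, divide them cyclically into $24k$ groups. Let $\widehat d_{jk}$ and $\widehat\Theta_{jk}$ be the medians of the group means of $S_j-S_k$ and $U_k-U_j$, respectively. Given a large constant $A_0$, we *accept* level $j$ if

$$\widehat d_{jk}^{\,2}\le A_0kz_k\quad\text{and}\quad\widehat\Theta_{jk}\le A_0(z_k+\sqrt k\,w_k)\qquad\text{for all }j<k\le j_n. \tag{3}$$

The first test is Lepski's, and the second uses replication. Let $\widehat\jmath$ be the smallest accepted level. Our estimator is $\widehat\mu^*=\widetilde S_{\widehat\jmath}$, where $\widetilde S_j$ is the average of $S_j$ over the even-numbered curves.

### 3.1 Theoretical guarantees

Define

$$x_\omega=1+\log\{n\psi(\omega)\},\qquad\Psi(\omega)=\psi(\omega)+\chi(\omega,x_\omega).$$

**Proposition 2.**

*(i) For every profile $\omega$, $\ \sup_{P\in\mathcal P(\omega)}\mathcal R(\widehat\mu^*,P)\lesssim\Psi(\omega)$.*

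*(ii) Fix $A\ge1$ and $0<\eta\le1$. Let $\omega$ be a profile, and let $P^\circ$ be a reference law with $\phi^\circ\le\omega/2$. Every estimator such that*

$$\mathcal R(\widehat\mu,P^\circ)\le A\,\psi(\omega)\{n\psi(\omega)\}^{-\eta} \tag{4}$$

*satisfies $\sup_{P\in\mathcal P(\omega)}\mathcal R(\widehat\mu,P)\gtrsim\Psi(\omega)$.*

For $\eta=1$ and $X\equiv0$, condition (4) only asks for the rate $1/n$ on pure noise, which $\widehat\mu^*$ achieves. No estimator with this property improves on the order of $\Psi(\omega)$ for any profile. The next result places no restriction on the estimator.

**Corollary 1.** *We have*

$$\inf_{\widehat\mu}\ \sup_\omega\ \sup_{P\in\mathcal P(\omega)}\frac{\mathcal R(\widehat\mu,P)}{\psi(\omega)}\ \asymp\ \log^{2/3}\Big(2+\frac n{m\rho}\Big).$$

The price depends only on the ratio of the number of curves to the number of measurements per curve in the window. We now specialize to the Hölder scale, reading $1/(2c)$ as $\infty$ when $c=0$.

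**Corollary 2.** *Let $J=[0,1]$ and $m\asymp n^c$, with fixed $c\ge0$ and $0<H<1$. If $H\ge1/(2c)$, then $\Psi(\omega_H)\asymp1/n$. If $H<1/(2c)$, then*

$$\Psi(\omega_H)\asymp(nm)^{-2H/(2H+1)}\times\begin{cases}1,&H<c/2,\\(\log n)^{2H/(4H+1)},&H=c/2,\\(\log n)^{2H/(2H+1)},&H>c/2.\end{cases}$$

*Moreover, an estimator with risk $O\{\psi(\omega_{H'})\}$ at $B_{H'}$, for one fixed $H'\in(H,1)$, has maximal risk $\gtrsim\Psi(\omega_H)$ over $\mathcal P(\omega_H)$.*

For $c\ge1$, the rate (2) is thus attained adaptively with no power law. For every $c<1$, it fails on a band of exponents that contains the Brownian value $1/2$.

### 3.2 Implementation aspects

The estimator is a function of $O(\log^3n)$ running sums, so no curve is stored. Suppose that the $i$th curve of a stream has a prescribed number $M_i\asymp i^c$ of points, with $M_i\ge2$. We can restart the sums at each power of two, thin the curves of an epoch at random to their smallest size, and report the estimate from the last completed epoch. Conversely, the first $n$ curves of the stream can be produced by thinning curves with $\max_{i\le n}M_i$ points. Both sides of Corollary 2 therefore hold for such streams.

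The upper bounds use the knowledge of $f_T$, which PR do not assume. The lower bounds apply equally when $f_T$ is unknown. We have not optimized any constants.

## 4 Adaptive inference

Fix $0<\alpha<1/2$. An interval $I$ is *honest* over a class if $P\{\mu(t)\in I\}\ge1-\alpha$ for every $P$ in the class. We write $|I|$ for its length. The intervals below are built from the same per-curve statistics, as described in Appendix A.4.

### 4.1 Unknown noise variance

**Proposition 3.** *Let $\overline\omega$ be a given profile. There is an interval, honest over $\mathcal P(\overline\omega)$, such that*

$$\sup_{P\in\mathcal P(\omega)}\mathbb E_P|I|\lesssim\{\psi(\omega)+\chi(\overline\omega,1)\}^{1/2}\qquad\text{for every profile }\omega\le\overline\omega.$$

*Every interval honest over $\mathcal P(\overline\omega)$ satisfies the reverse inequality for every such $\omega$. It also has expected length $\gtrsim\chi(\overline\omega,1)^{1/2}$ at each reference law with $\phi^\circ\le\overline\omega/2$.*

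Take $J=[0,1]$, $m\asymp n^c$, $\overline\omega=\omega_{H_0}$ and $H_0<H<1/(2c)$. If $H_0\ge c/2$, an honest interval has expected length $\gtrsim(nm)^{-H_0/(2H_0+1)}$ even at $B_H$, so the loss is polynomial. If $H_0<c/2$, the length $\psi(\omega_H)^{1/2}$ is attainable exactly when

$$\frac{(1+c)H}{2H+1}\le\frac{(1+2c)H_0}{4H_0+1}.$$

Some prior bound $\overline\omega$ is indispensable. The profile $\overline\omega(r)=\min\{1,(nm^2r)^2\}$ has $\chi(\overline\omega,1)=1$. Hence an interval honest over all of $\mathcal P$ has expected length bounded away from zero on pure noise, however large $n$ and $m$ are. Oscillations of $X$ at very small lags cannot be separated from measurement error.

### 4.2 Known noise variance

Knowing $\sigma$ removes this obstruction. Put

$$\tau(\omega)=\min_{0<h\le1/m}\left\{\omega(h)+(nm^2\rho h)^{-1/2}\right\}.$$

**Proposition 4.** *Restrict all classes to laws with a given function $\sigma$. There is an interval, honest over $\mathcal P$, such that*

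$$\sup_{P\in\mathcal P(\omega)}\mathbb E_P|I|\lesssim\{\psi(\omega)+\tau(\omega)\}^{1/2}\qquad\text{for every profile }\omega.$$

*If $\sigma$ is a fixed positive constant, every interval honest over $\mathcal P$ satisfies the reverse inequality for every $\omega$.*

For $h\le1/m$, we have $(nm^2\rho h)^{-1/2}\le(n/q)^{1/2}(nmh)^{-1}$. Thus $\tau\le\max\{1,(n/q)^{1/2}\}\psi$, while $\tau(0)=(n/q)^{1/2}\psi(0)$. The worst-case loss in length is therefore of order $\{1+n/(m\rho)\}^{1/4}$. When $m\rho\gtrsim n$, a single honest interval has the optimal length for every profile, with no prior bound on the roughness.

## 5 The range of the power law

Finally, we determine how small $\Delta_0$ in (1) may be. Let $J=[0,1]$. Denote by $\mathcal Q(H,\Delta_0)$ the set of laws in $\mathcal P(\omega_H)$ such that

$$\theta(u,v)\ge K^{-1}|u-v|^{2H}\qquad\text{for }|u-v|\le\Delta_0.$$

In this class, the power law holds up to a constant factor at lags below $\Delta_0$.

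**Proposition 5.** *Fix $c\ge0$, $d>0$ and $0<\underline H<\overline H<\min\{1,1/(2c)\}$. Let $m\asymp n^c$, let $\Delta_0=n^{-d}$ be given, and define $H_*$ by $d(4H_*+1)=1+2c$.*

*(i) If $\overline H<\max(c/2,H_*)$, a single one-pass estimator has risk $\lesssim(nm)^{-2H/(2H+1)}$ over $\mathcal Q(H,\Delta_0)$ for all $H\in[\underline H,\overline H]$.*

*(ii) If $\overline H>\max(c/2,H_*)$, no such estimator exists. More precisely, fix $H$ with $\max(c/2,H_*)<H<\overline H$. An estimator with risk $O\{\psi(\omega_{\overline H})\}$ at $B_{\overline H}$ has risk*

$$\gtrsim\{\log n/(nm)\}^{2H/(2H+1)}$$

*at a Gaussian law in $\mathcal Q(H,\Delta_0)$ with homoscedastic noise. This law satisfies (1) with $H_t\equiv H$, $L_t^2\equiv1/2$, and constants $S$ and $\beta>0$ that do not depend on $n$.*

When $c<2H$, the power law must therefore reach lags of polynomial order $(nm^2)^{-1/(4H+1)}$, far beyond the optimal bandwidth $(nm)^{-1/(2H+1)}$. When it reaches further, neither the remainder bound in (1) nor a growing $m$ is needed. We leave open the boundary case $\overline H=\max(c/2,H_*)$.

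## A Proofs

### A.1 Lemmas for the lower bounds

We write $\mathrm{KL}$ for the divergence $\mathrm{KL}(P_1\|P_0)$ between the laws of the whole sample, and $\|\cdot\|$ for $L^2$ norms. In all constructions, $X$ and the errors are Gaussian and $\mathbb EX_u^2\le2$. A Gaussian variable $\zeta$ with any mean satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$, so (H1) holds.

**Lemma 1.** *Let $P_0$ and $P_1$ be two such laws, with noise variances bounded below by a fixed positive constant. Let $\delta$, $D$ and $D_0$ be the differences, respectively, of their mean functions, of the covariance functions of $X$, and of the functions $\operatorname{Var}(X_u)+\sigma^2(u)$. Then*

$$\mathrm{KL}\lesssim n\left\{m\|\delta\|^2+m\|D_0\|^2+m^2\|D\|^2\right\}.$$

*Proof.* Given its design, the responses of a curve are Gaussian, with covariance matrices $\Sigma_0,\Sigma_1$ whose eigenvalues are bounded below. The means contribute $O\{\sum_l\delta(T_l)^2\}$ to the divergence. The contribution of the covariances is at most the symmetrized divergence, which in Frobenius norm is

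$$\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\big\|_F^2\lesssim\sum_lD_0(T_l)^2+\sum_{l\ne l'}D(T_l,T_{l'})^2.$$

Integrate over the design and sum over the curves. $\square$

We now describe the main construction. Let $W$ be a continuous centered stationary Gaussian process with covariance $R$, where $R(0)\le1$. Let $G$ be a standard normal variable that is jointly Gaussian with $W$. Set

$$\nu(u)=\mathbb E(W_uG),\qquad W^*_u=W_u+\nu(u)(1-G).$$

Then $W^*$ has mean $\nu$ and covariance $R(u-v)-\nu(u)\nu(v)$. Hence $\mathbb E(W_u^*W_v^*)=R(u-v)$, and $W^*$ has the same mean squared increments as $W$.

Let $g(u)=\{1-\operatorname{dist}(u,J)/\rho\}_+$. Given a reference law $P_0$, with process $X^\circ$ independent of $(W,G)$, define $P_1$ by

$$X=X^\circ+gW^*,\qquad\sigma^2=2-R(0)g^2. \tag{5}$$

Under $P_1$, we have $\mu(t)=\nu(t)$ and

$$\theta(u,v)=\phi^\circ(r)+2\{R(0)-R(r)\},\qquad u,v\in J,\quad r=|u-v|. \tag{6}$$

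In Lemma 1, $\delta=g\nu$, $D_0=-g^2\nu^2$ and $D(u,v)=g(u)g(v)\{R(u-v)-\nu(u)\nu(v)\}$. Since $|\nu|\le1$ and $\|g\|^2\le3\rho$, this gives

$$\mathrm{KL}\lesssim n\left\{m\|\nu\|^2+m^2\|\nu\|^4+m^2\rho\|R\|^2\right\}. \tag{7}$$

We write $W_{a,h}$ and $W^*_{a,h}$ for the choice $R(r)=a^2e^{-r^2/h^2}$ and $G=W_t/a$. In this case, $\nu(t)=a$, $\|\nu\|^2\lesssim a^2h$ and $\|R\|^2\lesssim a^4h$. For $a^2\le1/4$, the function $2\{R(0)-R(r)\}$ is a profile. If $a^2\le\omega(h)/4$, then

$$2\{R(0)-R(r)\}\le\tfrac12\omega(h)\min(1,r^2/h^2)\le\tfrac12\omega(r). \tag{8}$$

**Lemma 2.** *Let $\omega$ be a profile and $0<\epsilon\le1/4$. Write $b$ for the distance between the values of $\mu(t)$ under $P_0$ and $P_1$. For a constant $C_0$, the following hold.*

*(a) There are $P_0,P_1\in\mathcal P(\omega)$ with $b^2\ge\epsilon\psi(\omega)/2$ and $\mathrm{KL}\le C_0\epsilon$.*

*(b) For $x\ge1$ and any reference law $P_0$ with $\phi^\circ\le\omega/2$, there is $P_1\in\mathcal P(\omega)$ with $b^2=\epsilon\chi(\omega,x)$ and $\mathrm{KL}\le C_0\epsilon x$.*

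*(c) There are $P_0\in\mathcal P(\omega)$ and $P_1\in\mathcal P$ with $b^2\ge\epsilon\tau(\omega)/2$ and $\mathrm{KL}\le C_0\epsilon$.*

*In (a) and (c), both laws can be given any fixed constant noise variance in $(0,2]$.*

*Proof.* (a) If $\omega(1/m)\le1/n$, then $\psi(\omega)\le2/n$. Take constant curves with laws $N(0,1)$ and $N(\sqrt{\epsilon/n},1)$. The divergence is $\epsilon/2$ even if the curves are observed exactly.

Otherwise, some $h\le1/m$ satisfies $\omega(h)=1/(nmh)\ge\psi(\omega)/2$. Take $X=\pm gW^*_{a,h}$ with $a^2=\epsilon\omega(h)$. Both laws belong to $\mathcal P(\omega)$ by (8). They have the same covariance, so $\mathrm{KL}\lesssim nma^2h=\epsilon$.

(b) The case $\omega\equiv0$ is trivial. Otherwise, let $h$ attain the maximum defining $\chi(\omega,x)$, and use (5) with $W_{a,h}$ and $a^2=\epsilon\chi(\omega,x)$. By (6) and (8), $P_1\in\mathcal P(\omega)$. Since $ma^2h\le1$, (7) gives

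$$\mathrm{KL}\lesssim nma^2h+nm^2\rho a^4h\le\epsilon x+\epsilon^2x.$$

(c) If $\omega(1/m)\le(nq)^{-1/2}$, put $h=1/m$, $a_0=0$ and $a^2=\epsilon(nq)^{-1/2}$. Otherwise, choose $h\le1/m$ with $\omega(h)=(nm^2\rho h)^{-1/2}$, and put $a^2=a_0^2=\epsilon\omega(h)$. In both cases, $a^2\ge\epsilon\tau(\omega)/2$.

Take $X=gW_{a_0,h}$ under $P_0$ and $X=gW^*_{a,h'}$ under $P_1$, with the same noise. Then $P_0\in\mathcal P(\omega)$, $P_1\in\mathcal P$ and $b=a$. By Lemma 1,

$$\limsup_{h'\to0}\mathrm{KL}\lesssim nq(a^2-a_0^2)^2+nm^2\rho a_0^4h=\epsilon^2.$$

Choose $h'$ small enough. $\square$

The following two-point inequalities are standard.

**Lemma 3.** *Let $b$ be as in Lemma 2.*

*(a) If $\mathrm{KL}\le1/2$, every estimator has risk at least $b^2/16$ at $P_0$ or at $P_1$.*

*(b) If $\mathrm{KL}\le2(1/2-\alpha)^2$, every interval honest over $\{P_0,P_1\}$ has $\mathbb E_{P_0}|I|\ge(1/2-\alpha)b$.*

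*(c) If $\mathcal R(\widehat\mu,P_0)\le b^2e^{-y}/4$ and $y\ge2\,\mathrm{KL}+2$, then $\mathcal R(\widehat\mu,P_1)\ge b^2/8$.*

*Proof.* Assume $b>0$, and let $E$ be the event that $\widehat\mu$ is at distance at least $b/2$ from the mean under $P_0$. By Pinsker's inequality, the total variation distance is at most $(\mathrm{KL}/2)^{1/2}$.

In (a), this gives $P_0(E)+P_1(E^c)\ge1/2$. In (b), it shows that $I$ contains both means with $P_0$-probability at least $1-2\alpha-(1/2-\alpha)$.

In (c), Markov's inequality gives $P_0(E)\le e^{-y}$. Data processing gives $\mathrm{KL}\ge yP_1(E)-\log2$. Hence $P_1(E^c)\ge1/2$. $\square$

### A.2 Lemmas for the upper bounds

Fix $P\in\mathcal P$ with profile $\phi$. Put

$$\phi_j=\phi(h_j),\qquad\mu_j=\mathbb ES_j,\qquad Q_j=\rho^{-1}\|X-\Pi_jX\|^2_{L^2(J)},\qquad V_j=\mathbb EQ_j.$$

When $\sigma$ is known, we also use the statistic

$$U_\infty=\frac1q\sum_l\mathbf 1\{T_l\in J\}\frac{Y_l^2-\sigma^2(T_l)}{f_T(T_l)}.$$

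Set $Q_\infty=0$, and $N_j=U_j-\mathbb E(U_j\mid X)$ for $0\le j\le\infty$.

**Lemma 4.** *For finite $j$ and $j\le k\le\infty$,*

$$\{\mu_j-\mu(t)\}^2\le\phi_j,\qquad\operatorname{Var}(S_j)\lesssim2^j, \tag{9}$$

$$\frac{\phi_j}{32K}\le V_j\le\frac{\phi_j}2,\qquad\mathbb EQ_j^2\lesssim\phi_j^2, \tag{10}$$

$$U_k-U_j=Q_j-Q_k+N_k-N_j,\qquad\mathbb EN_j^2\lesssim2^j/q,\qquad\mathbb EN_\infty^2\lesssim1/q. \tag{11}$$

*Proof.* The number $\mu_j$ is the average of $\mu$ over the cell containing $t$. On this cell, $\{\mu(u)-\mu(t)\}^2\le\theta(u,t)\le\phi_j$. Conditioning on $X$ gives $\operatorname{Var}(S_j)\lesssim1+(mh_j)^{-1}$. This proves (9).

Next, $2Q_j$ is the average of $(X_u-X_v)^2$ under the probability density $\rho^{-1}\Pi_j(u,v)$. The upper bounds in (10) follow from (H1), (H2) and Jensen's inequality. Pairs with $|u-v|\ge h_j/2$ have mass $1/4$, and for them $\theta(u,v)\ge\phi(h_j/2)/K\ge\phi_j/(4K)$. This gives the lower bound.

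For a symmetric kernel $F$ on $J^2$, we have $\mathbb E(U[F]\mid X)=\rho^{-1}\langle X,FX\rangle$. Also, $\mathbb E(U_\infty\mid X)=\rho^{-1}\|X\|^2_{L^2(J)}$. The identity in (11) follows.

Given $X$, the variable $U[F]$ is a U-statistic of order two, whose kernel has conditional mean $\rho^{-1}\xi_1(FX)(T_1)$ given the first observation. Hoeffding's variance formula, (H1) and the Cauchy–Schwarz inequality yield

$$\mathbb E\operatorname{Var}(U[F]\mid X)\lesssim\frac1q\sup_{u\in J}\left\{\mathbb E(FX)(u)^4\right\}^{1/2}+\frac{\|F\|^2}{q^2}. \tag{12}$$

For $F=\Pi_j$, the supremum is bounded and $\|F\|^2=\lceil q\rceil2^j$. Finally, the summands of $qU_\infty$ are independent given $X$ and have second moments $O(\rho)$. Thus $\mathbb EN_\infty^2\lesssim m\rho/q^2=1/q$. $\square$

**Lemma 5.** *Let $\omega$ be a profile, $x\ge1$ and $\gamma_j=\min(xz_j,\sqrt x\,w_j)$. Let $j^\psi$, $j^\tau$ and $j^\chi$ be the first indices at which $\omega(h_j)$ is at most $z_j$, $w_j$ and $\gamma_j$, respectively. Then $j^\psi\le j_n$, and*

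$$z_{j^\psi}\le2\psi(\omega),\qquad w_{j^\tau}\le2\tau(\omega),\qquad\omega(h_{j^\chi})\le\chi(\omega,x).$$

*If $j^\chi\ge1$, then also $\gamma_{j^\chi}\le2\chi(\omega,x)$.*

*Proof.* We have $z_j\le(nmh_j)^{-1}$ and $w_j\le(nm^2\rho h_j)^{-1/2}$. By monotonicity, for all $j$,

$$\min\{\omega(h_j),z_j\}\le\psi(\omega),\qquad\min\{\omega(h_j),w_j\}\le\tau(\omega),\qquad\min\{\omega(h_j),\gamma_j\}\le\chi(\omega,x).$$

Apply these bounds at each first index and at the index before it, noting that the three sequences at most double at each step. The remaining cases follow from $z_0\le\psi(\omega)$, $w_0\le\tau(\omega)$ and $z_{j_n}\ge1$. $\square$

We also use the median-of-means bound (see Devroye et al., 2016). With $p\le n/6$ groups formed from the odd-numbered curves, and a statistic of standard deviation $s$, the error is at most $Cs\sqrt{p/n}$ with probability at least $1-e^{-p/8}$. It follows from Chebyshev's inequality within groups and Hoeffding's inequality across groups.

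### A.3 Proofs on the mean function estimation

*Proof of Proposition 1.* By (9) and Lemma 5, $\widetilde S_{j^\psi}$ has risk $\lesssim\psi(\omega)$. The lower bound follows from Lemmas 2(a) and 3(a). $\square$

*Proof of Proposition 2.* (i) Let $P\in\mathcal P(\omega)$ and $j<k\le j_n$. By Lemma 4,

$$\operatorname{Var}(S_j-S_k)\lesssim2^k,\qquad\operatorname{Var}(U_k-U_j)\lesssim V_j^2+2^k/q.$$

Since $j_n/n$ is small, with probability at least $1-2e^{-3k}$ we have

$$\{\widehat d_{jk}-(\mu_j-\mu_k)\}^2\le C_1kz_k,\qquad|\widehat\Theta_{jk}-(V_j-V_k)|\le V_j/2+C_1\sqrt k\,w_k. \tag{13}$$

Take $A_0=8+2C_1$. The two halves of the sample are independent, so

$$\mathcal R(\widehat\mu^*,P)\lesssim\mathbb Ez_{\widehat\jmath}+\mathbb E\{\mu_{\widehat\jmath}-\mu(t)\}^2.$$

*Variance term.* Let $j^\psi\le j<k$. Then $(\mu_j-\mu_k)^2\le4\phi_j\le4z_k$ and $V_j\le z_k/2$, so (13) implies both inequalities in (3). Hence

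$$P(\widehat\jmath>j)\le2\sum_{k>j}e^{-3k}\le e^{-3j},\qquad j\ge j^\psi.$$

It follows that $\mathbb Ez_{\widehat\jmath}\le z_{j^\psi}+\sum_{j\ge j^\psi}z_{j+1}e^{-3j}\lesssim\psi(\omega)$.

*Bias term.* Fix $0\le k\le j_n$. If $\widehat\jmath\ge k$, the squared bias is at most $\phi_k$. The probability that (13) fails for some $j<k$ is at most $2ke^{-3k}$. The squared bias never exceeds $\phi_0\le4^k\phi_k$, so this event contributes at most $\phi_k$ to the expectation.

In the remaining case, $j=\widehat\jmath<k$ satisfies both (3) and (13). Their first inequalities give

$$\{\mu_j-\mu(t)\}^2\le2(\mu_j-\mu_k)^2+2\phi_k\lesssim kz_k+\phi_k.$$

Their second inequalities give $V_j/2\le V_k+A_0z_k+(A_0+C_1)\sqrt k\,w_k$. By (9) and (10),

$$\{\mu_j-\mu(t)\}^2\le32KV_j\lesssim\phi_k+z_k+\sqrt k\,w_k.$$

Altogether, for every $0\le k\le j_n$,

$$\mathcal R(\widehat\mu^*,P)\lesssim\psi(\omega)+\omega(h_k)+z_k+\min(kz_k,\sqrt k\,w_k).$$

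Apply Lemma 5 with $x=x_\omega$, and take $k=\min(j^\psi,j^\chi)$. Then $\omega(h_k)+z_k\lesssim\Psi(\omega)$. Since $2^{j^\psi}\le2n\psi(\omega)$, we have $k\le2x$. The last term is therefore zero if $k=0$, and at most $2\gamma_{j^\chi}\le4\chi(\omega,x)$ otherwise.

(ii) Write $x=x_\omega$ and $\chi=\chi(\omega,x)$, and note that $\chi\le x\psi(\omega)$. By Proposition 1, we may assume that $\chi\ge\psi(\omega)$ and that $x$ exceeds a large constant depending on $A$ and $\eta$.

Apply Lemma 2(b) with $P_0=P^\circ$ and $\epsilon=\min\{1/4,\eta/(8C_0)\}$. For $y=\eta x/2$, we have $y\ge2\,\mathrm{KL}+2$. By (4),

$$\mathcal R(\widehat\mu,P^\circ)\le A\chi e^{-\eta(x-1)}\le\epsilon\chi e^{-y}/4.$$

Lemma 3(c) gives $\mathcal R(\widehat\mu,P_1)\ge\epsilon\chi/8\gtrsim\Psi(\omega)$. $\square$

*Proof of Corollary 1.* Let $\Lambda=\log(2+n/q)$, and let $h^*$ attain $\psi=\psi(\omega)$. Splitting the maximum that defines $\chi$ at $x^{1/3}h^*$, or at $h^*$, gives respectively

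$$\chi(\omega,x)\le x^{2/3}\psi,\qquad\chi(\omega,x)\le\max\{\psi,(x\psi/q)^{1/2}\}.$$

If $q\psi\ge x_\omega$, the second bound gives $\Psi(\omega)\le2\psi$. Otherwise $e^{x_\omega-1}=n\psi<x_\omega n/q$, so $x_\omega\lesssim\Lambda$. The first bound then gives $\Psi(\omega)\lesssim\Lambda^{2/3}\psi$. Proposition 2(i) completes the upper bound.

For the lower bound, Proposition 1 allows us to assume that $n/q$ is large. Take

$$h=\frac{\Lambda q}{nm}\le\frac1m,\qquad\omega(r)=q^{-1}\min(1,r^2/h^2).$$

The two terms defining $\psi(\omega)$ are equal at $\Lambda^{-1/3}h$. Thus $\psi(\omega)\asymp\Lambda^{-2/3}/q$ and $x_\omega\asymp\Lambda$. Evaluating at $h$ gives $\chi(\omega,x_\omega)\gtrsim1/q$.

Suppose that an estimator has worst-case ratio at most $\Lambda^{2/3}$. Its risk at $X\equiv0$ is then at most $\Lambda^{2/3}/n\le\psi(\omega)\{n\psi(\omega)\}^{-1/2}$. By Proposition 2(ii), its maximal risk over $\mathcal P(\omega)$ is $\gtrsim1/q\asymp\Lambda^{2/3}\psi(\omega)$. $\square$

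*Proof of Corollary 2.* For $\rho=1$, the definition gives

$$\chi(\omega_H,x)=\min\left\{m^{-2H},\ \Big(\frac x{nm}\Big)^{2H/(2H+1)},\ \Big(\frac x{nm^2}\Big)^{2H/(4H+1)}\right\}.$$

If $2cH\ge1$, then $\psi(\omega_H)\asymp1/n$ and $x_{\omega_H}$ is bounded. The claims follow from $\chi(\omega,x)\le x\psi(\omega)$ and Proposition 1.

If $2cH<1$, then $x_{\omega_H}\asymp\log n$, and the first entry is not the smallest. The other two are compared by noting that $(1+c)/(2H+1)-(1+2c)/(4H+1)$ has the sign of $2H-c$. Finally, $\psi(\omega_{H'})/\psi(\omega_H)$ decreases polynomially in $n$, so (4) holds at $B_{H'}$ for some $\eta>0$. $\square$

### A.4 Proofs on inference

*Proof of Propositions 3 and 4.* For the lower bounds, apply Lemma 3(b) with a small fixed $\epsilon$. For Proposition 3, use Lemma 2(a), and Lemma 2(b) with $\overline\omega$ and $x=1$; the reference law with $X\equiv0$ lies in every $\mathcal P(\omega)$. For Proposition 4, use Lemma 2(a) and (c).

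For the upper bounds, a bar denotes an average over the odd-numbered curves. We construct statistics $\widehat B_j\ge0$, for a set of levels $j\le j_n$, such that

$$P\left(\phi_j\le C\widehat B_j\text{ for all these }j\right)\ge1-\alpha/2. \tag{14}$$

Let $\widehat\jmath$ now minimize $\widehat B_j+z_j$, and set

$$I=\widetilde S_{\widehat\jmath}\pm A_1(\widehat B_{\widehat\jmath}+z_{\widehat\jmath})^{1/2}.$$

Conditionally on the odd-numbered curves, (9) and Markov's inequality show that $I$ is honest when $A_1$ is large. Moreover, $\mathbb E|I|^2\lesssim\min_j(\mathbb E\widehat B_j+z_j)$.

Two facts will give (14). By (10) and Chebyshev's inequality, with probability $1-O(j_n/n)$,

$$\phi_j\le64K\,\overline Q_j\qquad\text{for all }j\le j_n. \tag{15}$$

By (11), $\mathbb E|\overline N_j|\lesssim w_j$ and $\mathbb E|\overline N_\infty|\lesssim w_0$.

*Unknown variance.* Let $k$ be the index $j^\chi$ for $\overline\omega$ and $x=1$. Suppose first that $k=0$ or $z_k\le w_k$. Then the simpler interval $\widetilde S_k\pm A_1z_k^{1/2}$ is honest, because $\phi_k\le z_k$. It has the required length, since $z_k\le1/n+2\chi(\overline\omega,1)$ by Lemma 5.

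Otherwise, $\phi_k\le w_k\le2\chi(\overline\omega,1)$. Define

$$\widehat B_j=|\overline U_k-\overline U_j|+w_k,\qquad j\le\min(k,j_n).$$

The $w_j$ grow geometrically, so $\overline Q_k+\sum_{j\le k}|\overline N_j|$ has expectation $O(w_k)$. It is thus at most $Cw_k$ with probability at least $1-\alpha/4$. On this event, (11) gives $\overline Q_j\lesssim\widehat B_j$ for all these levels. Together with (15), this proves (14).

If $P\in\mathcal P(\omega)$ with $\omega\le\overline\omega$, the index $j^\psi$ for $\omega$ is at most $\min(k,j_n)$. At this index,

$$\mathbb E\widehat B_j+z_j\lesssim\phi_j+w_k+z_j\lesssim\psi(\omega)+\chi(\overline\omega,1).$$

*Known variance.* Define

$$\widehat B_j=|\overline U_\infty-\overline U_j|+w_j,\qquad j\le j_n.$$

Let $k$ be the first index with $\phi_k\le w_k$. For $j\ge k$, we have $\phi_j\le w_j\le\widehat B_j$. For $j<k$, we have $w_k\le2\phi_j$.

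The sum $\sum_{j<k}(w_j/w_k)^{1/2}$ is bounded. By Markov's inequality and a union bound, with probability at least $1-\alpha/4$,

$$|\overline N_\infty-\overline N_j|\le C(w_jw_k)^{1/2}\qquad\text{for all }j<k.$$

With (11) and (15), this gives $\phi_j\lesssim\widehat B_j+(w_j\phi_j)^{1/2}$, and hence $\phi_j\lesssim\widehat B_j$. This proves (14).

If $P\in\mathcal P(\omega)$, take $j=\min(j^\psi,j^\tau)$ for $\omega$. By Lemma 5,

$$\mathbb E\widehat B_j+z_j\lesssim\omega(h_j)+w_j+z_j\lesssim\psi(\omega)+\tau(\omega).\qquad\square$$

### A.5 Proof on the range of the power law

*Proof of Proposition 5.* (i) If $\overline H<c/2$, then $m\psi(\omega_H)\ge x_{\omega_H}$ for large $n$, uniformly over $H\in[\underline H,\overline H]$. The proof of Corollary 1 gives $\Psi(\omega_H)\le2\psi(\omega_H)$, so $\widehat\mu^*$ has the required risk.

Suppose now that $\overline H<H_*$. Let $\Pi$ and $\Pi'$ be the projections for the partitions of $[0,1]$ into $\lceil1/\Delta_0\rceil$ and $\lceil1/\Delta_0\rceil\lceil\log n\rceil$ equal cells. Put $F=\Pi'-\Pi$. As in (10),

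$$\mathbb E\|X-\Pi X\|^2\asymp\Delta_0^{2H},\qquad\mathbb E\|X-\Pi X\|^4\lesssim\Delta_0^{4H},\qquad\mathbb E\|X-\Pi'X\|^2\le(\Delta_0/\log n)^{2H}.$$

Hence $\mathbb EU[F]\asymp\Delta_0^{2H}$. Each value $(FX)(u)$ is an average of increments at lags at most $\Delta_0$, so (12) gives

$$\operatorname{Var}(U[F])\lesssim\Delta_0^{4H}+\frac{\Delta_0^{2H}}m+\frac{\log n}{m^2\Delta_0}\lesssim\Delta_0^{4H}+\frac{\log n}{m^2\Delta_0}.$$

Let $\widehat\Theta$ be the median of means of $U[F]$ over the odd-numbered curves, with $\lceil8\log n\rceil$ groups. Since $\overline H<H_*$, the quantity $nm^2\Delta_0^{4H+1}$ is at least a positive power of $n$. Therefore $\widehat\Theta\asymp\Delta_0^{2H}$ with probability at least $1-1/n$.

Set $\widehat H=\log\widehat\Theta/(2\log\Delta_0)$, with $\widehat H=1$ if $\widehat\Theta\le0$. On the preceding event, $|\widehat H-H|\lesssim1/\log n$, so $h_j^{2\widehat H}\asymp h_j^{2H}$ for all $j\le j_n$. Use $\widetilde S_j$ at the level $j\le j_n$ that minimizes $h_j^{2\widehat H}+z_j$. Its conditional risk is $O\{\psi(\omega_H)\}$ on the event and $O(1)$ outside it. This proves (i).

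(ii) The assumptions on $H$ allow us to fix $d'$ such that

$$\frac{1+2c}{4H+1}<d'<\min\Big\{d,\frac{1+c}{2H+1}\Big\}.$$

Put $s=n^{-d'}$ and $h=\{\epsilon\log n/(nm)\}^{1/(2H+1)}$, with $\epsilon$ small and fixed. For large $n$, $h\le\min(s,1/m)$. Define

$$c_H=2\int_0^\infty(1-e^{-1/y^2})y^{2H-1}dy,\qquad R_s(r)=\frac1{2c_H}\int_0^se^{-r^2/y^2}y^{2H-1}dy.$$

Let $W'$ and $W''$ be independent centered stationary Gaussian processes with covariances $R_h$ and $R_s-R_h$. Apply (5) with

$$P_0=B_{\overline H},\qquad W=W'+W'',\qquad G=W'_t/R_h(0)^{1/2}.$$

Here $g\equiv1$, so the noise is homoscedastic. By (6),

$$\theta(u,v)=\tfrac12r^{2\overline H}+\tfrac12r^{2H}-E(r),\qquad0\le E(r)=\frac1{c_H}\int_s^\infty(1-e^{-r^2/y^2})y^{2H-1}dy\lesssim r^{2H}(r/s)^{2-2H}.$$

This function of $r$ is at most $\omega_H$. It is a profile, being the sum of $\omega_{\overline H}/2$ and a positive mixture of the profiles $1-e^{-r^2/y^2}$.

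For $r\le\Delta_0$, we have $r/s\le r^{1-d'/d}$. Thus (1) holds with $L^2=1/2$, a fixed $S$, and

$$\beta=\min\{\overline H-H,\ (1-H)(1-d'/d)\}.$$

In particular, $P_1\in\mathcal Q(H,\Delta_0)$ for large $n$.

We have $\nu(u)=R_h(u-t)/R_h(0)^{1/2}$, and $R_s(r)\lesssim s^{2H}e^{-r^2/s^2}$ for every $s$. Consequently,

$$b^2=\nu(t)^2\asymp h^{2H},\qquad\|\nu\|^2\lesssim h^{2H+1},\qquad\|R_s\|^2\lesssim s^{4H+1}.$$

By (7) and the choice of $d'$, $\mathrm{KL}\le C\epsilon\log n+o(1)$, with $C$ independent of $\epsilon$.

Since $H<\overline H<1/(2c)$, there is $\eta>0$, independent of $\epsilon$, such that $\mathcal R(\widehat\mu,B_{\overline H})\le b^2n^{-\eta}/4$ for large $n$. Take $\epsilon<\eta/(4C)$, and apply Lemma 3(c) with $y=\eta\log n$. This gives

$$\mathcal R(\widehat\mu,P_1)\ge b^2/8\gtrsim\{\log n/(nm)\}^{2H/(2H+1)}.$$

Finally, $B_{\overline H}\in\mathcal Q(\overline H,\Delta_0)$, and $H$ can be chosen in $[\underline H,\overline H)$. Hence no estimator attains the rate in (i) on all the classes. $\square$
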